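# Which Hierarchical Learning Machines Are Never Worse Than the Regular Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

A regular statistical model becomes singular when its weights are multiplied by learnable gates. The singularities lower the Bayes generalization error on a submodel, but they may raise it nearby. We call a machine *harmless* if its error is at most that of the regular model, to leading order and uniformly in the true parameter. We prove three results. (1) For any overparameterization of a regular model and any prior, a harmless machine that saves $\delta>0$ degrees of freedom on a submodel of codimension $k$ satisfies $\delta<2(k-2)$. (2) A linear network with orthonormal inputs whose hidden units form a branching tree, of any depth and shape, has a harmless smooth prior if and only if every hidden unit lies above at least four inputs. Each inactive subtree then costs one degree of freedom, whatever its size. (3) If two gates overlap without being nested, and each has two weights that no other gate within their union acts on, then the worst error exceeds the regular one by a factor of order at least $\log n$.

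## 1 Introduction

A regular model with $N$ parameters has Bayes generalization error $N/(2n)+o(1/n)$, where $n$ is the sample size. Singular learning theory gives the coefficient that replaces $N$ at a fixed singular point [3]. That coefficient does not tell us whether a singular machine is preferable, because a gain at one point may be paid for at distance $O(1/\sqrt n)$.

Watanabe and Amari [1][2] examined this question for one hidden unit, $w=a\mathbf b\in R^N$, with a rotation invariant prior. From numerical integration and an expansion at large distance, they concluded in [1] that the gain is paid for when $N=2,3$ and is free when $N\ge4$. They hoped that this would help to explain why neural systems are hierarchical. Three questions follow. Is there a general law behind the number four? Does the free gain survive in deep structures? Does it matter that the structure is a hierarchy?

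The closest later work belongs to shrinkage theory. Superharmonic priors give minimax estimators and predictive densities for a normal mean [4][5]. For smooth priors, Komaki [6] showed that improvement at order $1/n^2$ is governed by superharmonicity of the square root of the density. Shrinkage has also been studied for variational Bayes in linear networks [7], for products of two shrinkage priors [8], and for radial priors induced by deep networks [9]. The priors induced by a tree of hidden units are neither smooth nor superharmonic, and in general they are not radial.

In this paper, we answer the first question by an inequality valid for every prior (Theorem 1), and the second by an exact criterion for trees (Theorem 2). The proof includes a rigorous form of the numerical finding of [1]. For the third, we show that crossing gates destroy even the uniform rate $1/n$ (Theorem 3). Among machines in which every gate has two weights of its own, a harmless prior exists exactly when the gates form a hierarchy and each acts on at least four weights.

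## 2 Singular Machines on a Regular Model

Let $W\subset R^N$ be a closed ball, and let $p(z|w)>0$, $w\in W$, be an identifiable model with positive definite Fisher information $I(w)$. We assume that $\ell=\log p$ is $C^3$ in $w$, that its derivatives of orders one to three are bounded by $M(z)$, and that $\sup_wE_we^{sM}<\infty$ for every $s$. The main example is

$$y=\sum_{j=1}^Nw_je_j(\mathbf x)+\text{standard normal noise},\tag{1}$$

where the $e_j$ are bounded and orthonormal for the input distribution. Here $I(w)$ is the identity.

A learning machine is a map $u\mapsto w(u)\in W$ with a prior on $u$. Only the induced probability measure $\Pi$ on $W$ matters, and we allow it to be arbitrary. Let $p(z|D_n)$ be the Bayes predictive density from $n$ independent samples, and put

$$G_n(w)=E_w\Big[\log\frac{p(Z|w)}{p(Z|D_n)}\Big],\qquad\lambda_n(w)=2nG_n(w).$$

The machine is **harmless** on an open set $U\subset W$ if $\limsup_n\sup_{U'}\lambda_n\le N$ for every compact $U'\subset U$. The letters $c,C,q$ denote positive constants that may change from line to line.

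**Theorem 1** *Suppose that the machine is harmless on $U$. Let $\Sigma\subset U$ be a nonempty $C^1$ submanifold of codimension $k\ge1$, and let $\delta>0$. If $\limsup_n\lambda_n(w)\le N-\delta$ for every $w\in\Sigma$, then*

$$\delta<2(k-2).$$

We first introduce the Gaussian limit. Let $B_r$ be the ball of radius $r$ about the origin, and let $P_t$ be convolution with the normal density of covariance $t$ times the identity. Consider a measure $\mu$ on $R^N$ such that

$$\mu(B_{r_0})\ge c\ \text{ for some }r_0,\qquad\mu(B_r)\le Cr^q\quad(r\ge1).\tag{2}$$

Put $m_t=P_t\mu$ and $\Phi_t=P_t\log m_t$. For an observation $y=\theta+\sqrt t\,g$, with $g$ standard normal, the posterior mean is $y+t\nabla\log m_t(y)$. Let $tR_t(\theta)$ be its mean squared error.

By (2), posterior moments grow at most polynomially in $y$, and hence so do all derivatives of $\log m_t(y)$. These bounds are locally uniform in $t>0$ and depend only on the constants in (2). Gaussian integration by parts and the heat equation give the identities of Stein [4] and of George, Liang and Xu [5],

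$$R_t-N=tP_t\big[2\Delta\log m_t+|\nabla\log m_t|^2\big]=2t\,\partial_t\Phi_t.\tag{3}$$

The next lemma adapts standard local asymptotics [10] to singular priors.

**Lemma 1** *Let $n\to\infty$ along a sequence, and let $w_n\to w_*$. Let $\mu_n$ be a multiple of the image of $\Pi$ under $h=\sqrt n\,I(w_*)^{1/2}(w-w_n)$. If the $\mu_n$ satisfy (2) with common constants and converge vaguely to $\mu$, then $\lambda_n(w_n)\to R_1(0)$.*

**Proof of Lemma 1.** After a linear change of coordinates, $I(w_*)$ is the identity. Put

$$L_n(w)=\sum_{i=1}^n\{\ell(Z_i,w)-\ell(Z_i,w_n)\},\qquad\Xi=n^{-1/2}\sup_W|\nabla L_n-E\nabla L_n|.$$

By the Sobolev and Marcinkiewicz–Zygmund inequalities, every moment of $\Xi$ is bounded uniformly in $n$ and $w_n$. The Kullback information is comparable to the squared distance on $W\times W$. Therefore

$$-C|h|^2-\Xi^2\le L_n\le-c|h|^2+C\Xi^2.\tag{4}$$

Let $\langle\cdot\rangle$ be the posterior average. Splitting the integral at a large multiple of $1+\Xi$, we obtain $\langle|h|^s\rangle\le C_s(1+\Xi)^s$ from (2) and (4).

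On bounded sets, $L_n=\xi_n\cdot h-|h|^2/2+o_P(1)$ uniformly, and $\xi_n$ converges in law to $g$. Hence $\langle h\rangle$ converges in law and in second moment to the posterior mean for $\mu$ at $y=g$.

For a test sample $Z$, put $X=\langle e^{\ell(Z,w)-\ell(Z,w_n)}\rangle$. Since $EX=1$, we have $G_n(w_n)=E[X-1-\log X]$. Taylor's formula and Jensen's inequality give, respectively,

$$\sqrt n(X-1)=\nabla\ell(Z,w_n)\cdot\langle h\rangle+O\big(n^{-1/2}e^{CM(Z)}\langle|h|^2\rangle\big),$$

$$0\le2n(X-1-\log X)\le Ce^{CM(Z)}\langle|h|^2\rangle.$$

The last bound is uniformly integrable. Thus $\lambda_n(w_n)=E[\langle h\rangle^TI(w_n)\langle h\rangle]+o(1)\to R_1(0)$. (**End of Proof**: Lemma 1).

**Proof of Theorem 1.** *Step 1: a limit measure.* By Egorov's theorem, $(\lambda_n-N+\delta)_+\to0$ uniformly on a set $\Sigma'\subset\Sigma$ of positive surface measure. Take a density point $w_*\in\Sigma'$, or any point if $k=N$. Choose coordinates in which $I(w_*)$ is the identity, and let $V$ be the tangent space of $\Sigma$ at $w_*$.

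With true parameter $w_*$, put

$$F_n=-E\log\int e^{L_n}d\Pi=\sum_{i<n}G_i(w_*),\qquad Y(s)=\int e^{-s|w-w_*|^2}d\Pi.$$

By (4), $-\log Y(cn)-C\le F_n\le-\log Y(Cn)+C$. Harmlessness gives

$$F_{n'}-F_n\le\frac{N+1}2\log\frac{n'+1}{n+1}+C\qquad(0\le n\le n').$$

Consequently $Y(n/r^2)\le Cr^{N+1}Y(n)$ for $r\ge1$.

Let $\mu_n$ be the image of $\Pi/Y(n)$ under $h=\sqrt n(w-w_*)$. Then $\mu_n(B_r)\le Cr^{N+1}$ and $\int e^{-|h|^2}d\mu_n=1$. So (2) holds, and a subsequence converges to some $\mu$.

Apply Lemma 1 with sample size $\lfloor n/t\rfloor$ and true parameter $w_*+\theta_n/\sqrt n$, where $\theta_n\to\theta$. The limit is $R_t(\theta)$. If $\theta\in V$, these true parameters can be chosen in $\Sigma'$. By (3),

$$\partial_t\Phi_t\le0\ \text{ on }R^N,\qquad2t\,\partial_t\Phi_t\le-\delta\ \text{ on }V.\tag{5}$$

Next apply Bessel's inequality to $\nabla\log m_t(\theta+\sqrt t\,g)$ and the orthonormal functions $1,g_1,\dots,g_N$. Together with (3), it gives the information inequality

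$$2\partial_t\Phi_t\ge2\Delta\Phi_t+|\nabla\Phi_t|^2+t|\nabla^2\Phi_t|^2,\tag{6}$$

where the last norm is the Frobenius norm.

*Step 2: symmetrization.* Conditions (5) and (6) are closed and convex in $\Phi$. They are invariant under

$$\Phi_t(\theta)\longmapsto\Phi_{s^2t}(sO\theta+v),$$

where $s>0$, $v\in V$, and $O$ is an orthogonal map preserving $V$.

The orbit of $\Phi$ is bounded in $C^\infty((0,\infty)\times R^N)$ modulo constants. Indeed, each element comes from a transformed measure, again called $\mu$, which we normalize by $\Phi_1(0)=0$. Since

$$m_t(y)\ge(2\pi t)^{-N/2}e^{-1-|y|^2/t}\mu(B_{\sqrt t})$$

and $\Phi_t(0)\le0$ for $t\ge1$, we have $\mu(B_r)\le Cr^N$ for $r\ge1$. Jensen's inequality gives $P_2\mu(0)\ge1$. Thus (2) holds with constants depending only on $N$.

The closed convex hull of the orbit is therefore compact. We use the Hunt–Stein argument. Apply the Markov–Kakutani fixed point theorem to the translations, average over the orthogonal maps, and apply the fixed point theorem again to the dilations. This yields a solution of (5) and (6) that each transformation changes only by a constant.

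These constants form a continuous homomorphism to $R$. It vanishes on the compact orthogonal group. It also vanishes on translations, which are conjugate to their inverses. Hence the new solution has the form

$$\Phi_t(\theta)=-\frac{\delta'}2\log t+F(r/\sqrt t),\qquad r=\operatorname{dist}(\theta,V),\qquad\delta'\ge\delta.$$

*Step 3: a differential inequality.* Put $Q(r)=-rF'(r)$ and $x=\delta'-Q$. At $t=1$, condition (5) gives $x\ge0$. The Hessian has the eigenvalue $F'/r$ with multiplicity at least $k-1$, so (6) gives

$$-2rx'\ge r^2x+Q(Q-2k+4)+(k-1)Q^2/r^2.$$

Suppose that $\delta'\ge2k-4$. Substituting $Q=\delta'-x$ and dropping the terms in $x^2$, we obtain for large $r$

$$-2rx'\ge\frac{r^2x}2+\delta'(\delta'-2k+4)+\frac{(k-1)\delta'^2}{r^2}\ge\frac{r^2x}2+\frac c{r^2}.$$

For the last step, the second term is positive if $k=1$, and the third is positive if $k\ge2$. Thus

$$(xe^{r^2/8})'\le-\frac{c\,e^{r^2/8}}{2r^3},$$

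so $x$ eventually becomes negative. This is a contradiction. (**End of Proof**: Theorem 1).

The use of the information inequality as a differential inequality goes back to [11][12]. Here its left side is itself a derivative of $\Phi$, because one prior serves all sample sizes.

A singularity that compresses $k\ge2$ weights into one degree of freedom has $\delta=k-1$. Theorem 1 then requires $k\ge4$, whatever the architecture, the prior and the regular model. The case $k=3$ is excluded only because the inequality is strict.

## 3 The Effect of Hierarchy

From now on the regular model is (1). Let $\mathcal S$ be a nonempty family of distinct subsets of $\{1,\dots,N\}$, called *groups*, each with at least two elements. The gated machine is

$$w_j=b_j\prod_{S\ni j}a_S.\tag{7}$$

A prior density $\varphi(a,b)$ is *standard* if it is continuous, has compact support, and is positive at the origin. We take $W$ large enough to contain all parameters under discussion.

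The family is a *hierarchy* if any two groups are nested or disjoint. Then (7) is a linear network on a tree: $S$ is the set of inputs below a hidden unit, and $a_S$ is its outgoing weight. The machine of [1] has a single group. We write $w_S=(w_j)_{j\in S}$.

**Theorem 2** *Let $\mathcal S$ be a hierarchy.*

*(a) For every standard prior there is a neighborhood $U$ of the origin on which the $\lambda_n$ are uniformly bounded and*

$$\lim_n\lambda_n(w)=N-\sum_S(|S|-1),\tag{8}$$

*where the sum is over the maximal groups with $w_S=0$.*

*(b) If some group has two or three elements, no standard prior is harmless on any neighborhood of the origin.*

*(c) If every group has at least four elements, then for every bounded open $U$ there is a $C^\infty$ standard prior that is harmless on $U$ and satisfies (8) there.*

We prepare four lemmas. For a positive density $\pi$, define its *gain* by

$$\Gamma[\pi](t,\theta)=-P_t\big[2\Delta\log P_t\pi+|\nabla\log P_t\pi|^2\big](\theta).$$

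For $t>0$ this equals $(N-R_t(\theta))/t$. We allow $t=0$ where $\pi$ is $C^2$, with $P_0$ the identity. The gain is additive for products over disjoint coordinates, and

$$\Gamma[\pi(\theta+\epsilon\,\cdot)](t/\epsilon^2,0)=\epsilon^2\,\Gamma[\pi](t,\theta).$$

**Lemma 2** *Let $p\ge4$ and $0<\tau\le p-1$. On $R^p$, the density $|w|^{-\tau}$ has positive gain whenever $t+|\theta|^2>0$.*

**Proof of Lemma 2.** At $t=0$ the gain is $\tau(2p-4-\tau)/|\theta|^2>0$. By scaling, it remains to treat $t=1$. Put $\alpha=(p-\tau)/2\ge1/2$, $\beta=p/2$ and $s=|y|^2/2$. Then $m_1(y)$ is proportional to $e^{-s}Z(s)$, where

$$Z(s)=\sum_{j\ge0}z_js^j,\qquad z_j=\frac{(\alpha)_j}{(\beta)_j\,j!}.$$

Hence $\nabla\log m_1=-\frac\tau2\psi(s)y$, with

$$\psi(s)=\frac1{Z(s)}\sum_j\frac{z_js^j}{\beta+j}.$$

Homogeneity gives $\Phi_t(\theta)=\Phi_1(\theta/\sqrt t)-\frac\tau2\log t$. By (3), the gain is $\tau(1-\frac12E[\psi(s)\,\theta\cdot y])$. We shall prove

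$$\psi(s)\le\frac1s+\frac{\beta-1}{s^2}.\tag{9}$$

This suffices. Let $J$ be Poisson with mean $|\theta|^2/2$, and, given $J$, let $s_J$ be a gamma variable of shape $\beta+J$. The Poisson expansion of the noncentral chi-square law gives

$$\tfrac12E[\psi(s)\,\theta\cdot y]=E[J\psi(s_J)]\le E\Big[\frac{J(J+2\beta-3)}{(J+\beta-1)(J+\beta-2)};\,J\ge1\Big]\le P(J\ge1)<1,$$

because the denominator exceeds the numerator by $(\beta-1)(\beta-2)\ge0$.

The weights $z_js^j$ have monotone likelihood ratio in $\alpha$, so $\psi$ decreases in $\alpha$. We may therefore take $\alpha=1/2$. Then (9) says that

$$\mathcal P_\beta(s)=\beta-1+\sum_{j\ge0}A_jz_js^{j+1}\ge0,\qquad A_j=\frac{(\beta-1)(2j+1)}{2(\beta+j)(j+1)}-\frac1{2j-1}.$$

Each coefficient of $\mathcal P_\beta(\beta x)/\beta$ is at least its value at $\beta=2$. To see this, note that $(\beta-1)/\beta$, $A_j$ and $z_j\beta^j$ are nondecreasing in $\beta$. So only negative $A_j$ with $\beta\ge5/2$ need attention. One case is $j=1$, where $z_1\beta=1/2$ is constant. The only other is $j=2$, $\beta=5/2$, where the coefficient is $-5/336>-1/32$.

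For $\beta=2$ we have $A_j>0$ for $j\ge4$. Truncating and rounding down gives, for $x\ge0$,

$$\mathcal P_2(4x)\ge Q(x)=1+5x-3x^2-\frac{x^3}2-\frac{x^4}{12}+\frac{x^5}{60}+\frac{x^6}{36}+\frac{x^7}{55}+\frac{x^8}{108}+\frac{x^9}{254}.$$

The sum of the first five terms is concave and is positive at $0$ and $1.4$. Hence $Q>0$ on $[0,1.4]$. At $1.4$ we have $Q>1.1$, $Q'>-3.8$, $Q''>0$ and $Q'''>48$, and all higher derivatives are nonnegative. Thus $Q(1.4+x)\ge1.1-3.8x+8x^3>0$ for $x\ge0$. (**End of Proof**: Lemma 2).

The case $\tau=p-1$ is the inequality observed numerically in [1].

For a group $S$ or an index $j$, let $S^+$ or $j^+$ be its parent, the smallest group strictly containing it. Let $\nu_S\ge2$ be the number of children of $S$, counting both groups and indices. Put

$$\rho_S=\frac{|w_S|}{|w_{S^+}|},\qquad\pi_*(w)=\prod_S\rho_S^{1-|S|}=\prod_S|w_S|^{1-\nu_S}.$$

Here and below, a quantity attached to a missing parent equals $1$.

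**Lemma 3** *A standard prior induces the density $H\pi_*$. Here $H$ is a bounded continuous function of the variables $\rho_S$ and $w_j/|w_{j^+}|$, and $H\ge c$ near $w=0$.*

**Proof of Lemma 3.** Let $s_S$ be the norm of the vector $(b_j\prod_{j\in T\subsetneq S}a_T)_{j\in S}$, and put

$$\tilde a_S=a_Ss_S/s_{S^+},\qquad\tilde b_j=b_j/s_{j^+}.$$

The normalized variables of the children of each group form a unit vector. So $\omega=(\tilde a,\tilde b)$ ranges over a product of spheres and lines. Moreover $w_j=\tilde b_j\prod_{S\ni j}\tilde a_S$ and $|\tilde a_S|=\rho_S$. Taking polar coordinates at each group, we obtain

$$da\,db=\prod_Ss_S^{\nu_S-2}ds_S\;d\omega,\qquad d\omega=\pi_*(w)\,dw.\tag{10}$$

The second identity holds for each choice of the signs of the $\tilde a_S$. Therefore

$$H=\sum_{\text{signs}}\int\varphi(a,b)\prod_Ss_S^{\nu_S-2}ds_S.\tag{11}$$

The $s_S$ are bounded on the support of $\varphi$, so $H$ is bounded and continuous in $\omega$.

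Finally, take $\kappa$ small. If $s_S\in[\kappa^{|S|},2\kappa^{|S|}]$ for all $S$ and $|w|\le\kappa^{N+1}$, then all coordinates of $(a,b)$ have size at most $2\kappa$. This gives the lower bound. (**End of Proof**: Lemma 3).

We call $\pi=\prod_Sf_S(\rho_S)$ a *tree density* if each $f_S$ is smooth and positive on $(0,\infty)$, and its exponent $-\rho f_S'/f_S$ lies in $[0,|S|-1]$. Given $\theta$ and $\epsilon>0$, put

$$w=\theta+\epsilon z,\qquad l_S=|\theta_S|+\epsilon,\qquad x_S=|w_S|/l_S,\qquad\bar\rho_S=l_S/l_{S^+}.$$

The *rescaling* of $\pi$ at $(\theta,\epsilon)$ is $\tilde\pi(z)=\prod_Sf_S(\rho_S)/f_S(\bar\rho_S)$.

**Lemma 4** *(a) With constants depending only on $\mathcal S$, every rescaling of a tree density satisfies*

$$\tilde\pi(z)\ge c(1+|z|)^{-q},\qquad\int_{z+[-1,1]^N}|\tilde\pi|^{1+1/(2N)}\le C(1+|z|)^q.\tag{12}$$

*The second bound also holds for $\tilde\pi\log(\bar\rho_T/\rho_T)$, for every group $T$.*

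*(b) Let densities $\pi_i$ satisfy (12) with common constants and converge vaguely to $\pi$; almost everywhere convergence suffices. Let $t_i\to t$ in $[0,1]$. If $t=0$, assume also $C^2$ convergence near the origin. Then $\Gamma[\pi_i](t_i,0)\to\Gamma[\pi](t,0)$.*

*If moreover $\pi_i\phi_i$ satisfies the second bound in (12) and converges in the same way to $\pi\phi$, then the first variations*

$$-2P_t[\Delta v+\nabla\log P_t\pi\cdot\nabla v](0),\qquad v=P_t(\pi\phi)/P_t\pi,\tag{13}$$

*also converge.*

**Proof of Lemma 4.** (a) Put $\zeta=3(1+|z|)$. We always have $x_S\le\zeta/3$. If $|\theta_S|\ge2\epsilon(1+|z|)$, then $x_S\ge1/3$; otherwise $l_S\le\epsilon\zeta$. Applying this alternative to $S$ and to $S^+$ gives

$$x_S\ge\zeta^{-1}\min(1,|w_S|/\epsilon),\qquad x_{S^+}\ge x_S/\zeta.$$

The factor $f_S(\rho_S)/f_S(\bar\rho_S)$ lies between $1$ and $(x_{S^+}/x_S)^{|S|-1}$. Hence it lies between $\zeta^{1-|S|}$ and $(\zeta x_{S^+}/x_S)^{|S|-1}$. The product telescopes, and we obtain

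$$\zeta^{-q}\le\tilde\pi(z)\le\zeta^q\,\Omega(w/\epsilon),\qquad\Omega(y)=\prod_S\min(1,|y_S|)^{1-\nu_S}.$$

Also $|\log(\bar\rho_T/\rho_T)|\le C\log(\zeta\,\Omega(w/\epsilon))$.

The function $\Omega$ is nonincreasing in each $|y_j|$. So the integral of $\Omega^{1+1/N}$ over a translate of $[-1,1]^N$ is largest for the centered cube, on which $\Omega\le C\pi_*$. By (10), that integral is at most $C\int\prod_S|\tilde a_S|^{-(|S|-1)/N}d\omega$ over a bounded set, which is finite. This proves (a).

(b) For $0<t_i\le1$, the bounds (12) give $P_{t_i}\pi_i(y)\ge c(1+|y|)^{-q}$. They also bound $P_{t_i}\pi_i$, $P_{t_i}(\pi_i\phi_i)$ and their first two derivatives by $Ct_i^{-q}(1+|y|)^q$. The integrands in $\Gamma$ and (13) therefore have bounds of this last form.

If $t>0$, the integrands converge pointwise, and dominated convergence applies. If $t=0$, split the densities by a smooth cutoff near the origin. On a smaller ball, the remote parts contribute $O(e^{-c/t_i})$, so the integrands converge uniformly there. The complement of that ball contributes $O(e^{-c/t_i})$ to the outer Gaussian integral. (**End of Proof**: Lemma 4).

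We shall use Lemma 4 as follows. From any sequence $(\theta,\epsilon)$, extract a subsequence along which each group is either *near*, meaning that $\theta_S/\epsilon$ converges, or *far*, meaning that $|\theta_S|/\epsilon\to\infty$. For a far group, $x_S\to1$. For a near group, $x_S$ tends to a multiple of $|z_S+\lim\theta_S/\epsilon|$. Unless $\theta_S/\epsilon\to0$, the function $\log x_S$ converges in $C^2$ near $z=0$.

**Lemma 5** *Suppose that every group has at least four elements. There are $\gamma_S\in(0,1]$ and $\kappa>0$ such that, for every group $S$ and every $\tau\in[\gamma_S,|S|-1]$, the density*

$$\pi_{S,\tau}=|w_S|^{-\tau}\prod_{T\subsetneq S}\rho_T^{-\gamma_T}\quad\text{on }R^S$$

*has gain at least $\kappa/D$ whenever $D=t+\min_{T\subseteq S}|\theta_T|^2>0$.*

**Proof of Lemma 5.** We insert the groups in order of decreasing size. At each stage we prove the assertion with all products and minima restricted to the inserted groups.

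Let $T$ be the next group. For $S=T$, any $\gamma_T\in(0,1]$ works. Indeed, by scaling we may take $D=1$, and then $(t,\theta,\tau)$ ranges over a compact set. On it the gain is positive by Lemma 2 and continuous by Lemma 4.

Now let $S\supsetneq T$. Let $\pi$, $D$ and $\kappa$ belong to the previous stage, and put

$$\Gamma_\gamma=\Gamma[\pi\rho_T^{-\gamma}](t,\theta),\qquad D'=\min(D,\,t+|\theta_T|^2).$$

We claim that there are $C$ and $\eta\in(0,1)$, independent of $t,\theta,\tau$, such that

$$D'|\partial_\gamma\Gamma_\gamma|\le C\quad(0\le\gamma\le1),\tag{14}$$

$$D'\partial_\gamma\Gamma_\gamma\ge\eta\quad(0\le\gamma\le\eta,\ D'\le\eta D).\tag{15}$$

Take any sequence of $(t,\theta,\tau,\gamma)$ and rescale with $\epsilon^2=D'$. Then $D'\partial_\gamma\Gamma_\gamma$ is the expression (13) at time $t/\epsilon^2$, with $\phi=\log(\bar\rho_T/\rho_T)$. If $t/\epsilon^2\to0$, every inserted group $K\subseteq S$, including $T$, has $|\theta_K|/\epsilon\ge1-o(1)$. So Lemma 4 applies along a subsequence and gives a finite limit. This proves (14).

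Suppose also that $\gamma\to0$ and $D'/D\to0$. Then all earlier groups in $S$, including $T^+$, are far, and $T$ is near. The limit density is constant, and the limit of $\phi$ is a translate of $-\log|z_T|$ up to a constant. By (13), the limit of $D'\partial_\gamma\Gamma_\gamma$ is a value of

$$2P_{2t'}\Delta\log|z_T|=2(|T|-2)\,P_{2t'}|z_T|^{-2},\qquad t'=\lim t/\epsilon^2.$$

It is positive, which proves (15).

Let $0<\gamma\le\eta$. If $D'\le\eta D$, then (15) and $\Gamma_0>0$ give $\Gamma_\gamma\ge\gamma\eta/D'$. Otherwise (14) gives $\Gamma_\gamma\ge(\kappa\eta-C\gamma)/D'$. A sufficiently small $\gamma_T$ therefore works for all $S\supsetneq T$. (**End of Proof**: Lemma 5).

**Proof of Theorem 2.** (a) Choose a ball $U$ about the origin such that $H\ge c$ on a neighborhood of its closure. For any $w_n\in U$, rescale $H\pi_*$ at $(w_n,n^{-1/2})$. By Lemmas 3 and 4, the resulting measures satisfy (2). So every subsequence has a further subsequence along which $\lambda_n(w_n)$ has a finite limit, by Lemma 1. Since each $\lambda_n$ is bounded, this proves uniform boundedness.

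Fix $w\in U$, and let $\delta$ be the sum in (8). By the continuity in Lemma 3, $\epsilon^\delta(H\pi_*)(w+\epsilon z)$ converges almost everywhere to a positive density that is homogeneous of degree $-\delta$. The convergence is vague by (12). For the limit, $\Phi_t(0)=\Phi_1(0)-\frac\delta2\log t$. Now (3) and Lemma 1 give (8).

(b) Let $|S|=k\in\{2,3\}$. Let $\Sigma$ consist of the small $w$ for which $w_S=0$ and all other coordinates are nonzero. By (8), $\delta=k-1\ge2(k-2)$ on $\Sigma$. Theorem 1 excludes harmlessness.

(c) A standard prior forces the exponent $|S|-1$ as $\rho_S\to0$. We pass slowly to this exponent from the small exponent $\gamma_S$, so that strong singularities of nested groups never act on the same scale.

Take a smooth $\chi:R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $L\ge1$, define $f_S$ by $f_S(1)=1$ and

$$-\rho f_S'(\rho)/f_S(\rho)=\gamma_S+(|S|-1-\gamma_S)\,\chi\big(L^{-1}\log(1/\rho)\big).$$

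Then $f_S=\rho^{-\gamma_S}$ for $\rho\ge e^{-L}$, and $\rho^{|S|-1}f_S$ is constant for $\rho\le e^{-2L}$.

Let $\chi_0(w)$ be a smooth compactly supported cutoff with values in $[0,1]$, equal to $1$ on $U$. Let $\chi_1\ge0$ be a nonzero smooth function supported in $(1,2)$. In the coordinates of Lemma 3, put

$$\varphi_1(a,b)=\chi_0(w)\prod_S\chi_1(s_S)\,\rho_S^{|S|-1}f_S(\rho_S),\qquad\rho_S=|a_S|s_S/s_{S^+}.$$

This function is smooth and has compact support. By (10), after a normalization of $\chi_1$, it induces the density $\chi_0\prod_Sf_S(\rho_S)$.

Fix a smooth standard prior $\varphi_0$, and let $\varphi$ be proportional to $\varphi_1+\eta\varphi_0$ with $\eta>0$. This is a smooth standard prior. Its induced density is proportional to $(\chi_0+H_L)\prod_Sf_S(\rho_S)$, where

$$H_L=\eta H_0\Big/\prod_S\rho_S^{|S|-1}f_S(\rho_S),$$

and $H_0$ is the function (11) for $\varphi_0$.

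Put $d(w)=\min_S|w_S|$. The function $H_0$ has bounded support. On the support of $\varphi_0$, at fixed $(s_S)$, the $i$-th derivatives of $a_S$ and $b_j$ with respect to $w$ are $O(d^{-i})$ for $i=1,2$. The same is true of $\log\rho_S$. Differentiating (11), we can therefore choose $\eta=\eta(L)$ so that

$$|\nabla^iH_L|\le L^{-1}d^{-i}\qquad(i=0,1,2).\tag{16}$$

We claim that for large $L$ the density $\pi^L=(1+H_L)\prod_Sf_S(\rho_S)$ has positive gain for all $t>0$ and all $\theta\in R^N$.

Otherwise, choose points $(t,\theta)$ of nonpositive gain with $L\to\infty$. Rescale with $\epsilon^2=t+d(\theta)^2$ and pass to a subsequence. At least one group is near, and subgroups of near groups are near. The factors of the rescaled density behave as follows.

* The factor $1+H_L$ tends to $1$ by (16). So does the factor of each far group.
* For a maximal near group $S$, the exponent at $\bar\rho_S$ converges along a subsequence to some $\tau_S\in[\gamma_S,|S|-1]$. The derivative of the exponent in $\log\rho$ is $O(1/L)$. Hence the factor tends to a translate of $|z_S|^{-\tau_S}$, up to a constant multiple.
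* For any other near group $T$, both $\bar\rho_T$ and, almost everywhere, $\rho_T$ have positive limits. They eventually exceed $e^{-L}$, so the factor is $(\rho_T/\bar\rho_T)^{-\gamma_T}$.

If $t/\epsilon^2\to0$, then $d(\theta)/\epsilon\to1$, and all these limits hold in $C^2$ near the origin.

Up to a translation and a constant multiple, the limit density is the product of the $\pi_{S,\tau_S}$ over the maximal near groups. These groups are disjoint, so its gain is positive by Lemma 5. This contradicts Lemma 4(b) and proves the claim.

Fix such an $L$. Up to normalization, the density induced by $\varphi$ equals $\pi^L$ on $U$ and is at most $\pi^L$ elsewhere. Let $w_n$ stay in a compact subset of $U$. Every subsequence has a further subsequence along which the rescalings of the two densities at $(w_n,n^{-1/2})$ have a common vague limit. Along it, Lemmas 1 and 4 give

$$\lambda_n(w_n)=N-n^{-1}\Gamma[\pi^L](1/n,w_n)+o(1)\le N+o(1).$$

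Thus $\varphi$ is harmless on $U$. Its function $H$ is bounded below on $U$, so the proof of (8) applies there. (**End of Proof**: Theorem 2).

## 4 The Effect of Crossing Gates

We now allow the groups in (7) to overlap without being nested.

**Theorem 3** *Let $S$ and $T$ be distinct intersecting groups. Suppose that each of them has two indices that belong to no other group contained in $S\cup T$. Then, for every standard prior and every neighborhood $U$ of the origin, there is $c>0$ such that*

$$\sup_{w\in U}\lambda_n(w)\ge c\log n$$

*for all large $n$.*

An example is a weight matrix with row and column gates, $w_{ij}=a_ib_{ij}a'_j$, having at least three rows and three columns.

**Proof of Theorem 3.** Put $\epsilon=n^{-1/2}$ and $m=N-|S\cup T|$, and fix $j\in S\cap T$. Choose $w^0\in U$ whose coordinates vanish on $S\cup T$ and equal a small constant $\sigma>0$ elsewhere.

The prior is bounded below on a cube $[-\kappa,\kappa]^{N+|\mathcal S|}$ with $\kappa\le1$. Within it, take $|a_S|,|a_T|\le\epsilon/N$ and all other gates in $[\kappa/2,\kappa]$. For $i\notin S\cup T$, restrict $b_i$ so that $|w_i-\sigma|\le\epsilon/N$. If $\sigma$ is small, this shows that

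$$\Pi(|w-w^0|\le\epsilon)\ge c\epsilon^{m+2}.\tag{17}$$

We next show that

$$\Pi(|w-w^0|\le r\epsilon,\ |w_j|>\epsilon)\le Cr^{N+3}\epsilon^{m+5/2}\qquad(r\ge1).\tag{18}$$

This is trivial if $r\epsilon\ge\sigma/2$. Otherwise every gate whose group is not contained in $S\cup T$ is bounded away from zero, because it multiplies a weight of size at least $\sigma/2$. By the hypothesis on $S$ and $T$, the volume of admissible $b$ for fixed gates is at most

$$C(r\epsilon)^m\min(1,r\epsilon/|a_S|)^2\min(1,r\epsilon/|a_T|)^2.$$

Also $|w_j|>\epsilon$ implies $|a_Sa_T|\ge c\epsilon$, so one of the two gates has size at least $c\sqrt\epsilon$. Integration over that gate gives $C(r\epsilon)^2/\sqrt\epsilon$, and integration over the other gives $Cr\epsilon$. This proves (18).

Let the true parameter $w^n$ be $w^0$ with its $j$-th coordinate replaced by $A\epsilon$, where $A^2=\eta\log n$. For a large constant $C_0$, the event $\Xi\le C_0$ has probability at least $1/2$. On this event, (4), (17) and (18) give

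$$\langle|w_j|\rangle\le\epsilon\big(1+CA^{N+4}e^{CA^2}\epsilon^{1/2}\big)\le2\epsilon,$$

provided that $\eta$ is small and $n$ is large.

The statistic $X=ye_j(\mathbf x)$ has mean $A\epsilon$ under the true density $p$, and mean $\langle w_j\rangle$ under the predictive density $\hat p$. Its second moments under both are bounded. By the Cauchy–Schwarz inequality,

$$|E_pX-E_{\hat p}X|^2\le C\int(\sqrt p-\sqrt{\hat p})^2\le C\int p\log(p/\hat p).$$

Hence $G_n(w^n)\ge c(A-2)^2\epsilon^2$. (**End of Proof**: Theorem 3).

Say that a group $S$ *owns* an index $j\in S$ if every group containing $j$ contains $S$.

**Corollary** *Suppose that every group owns at least two indices. For any standard prior, the generalization error is $O(1/n)$ uniformly near the origin if and only if $\mathcal S$ is a hierarchy. A standard prior harmless near the origin exists if and only if $\mathcal S$ is a hierarchy and every group has at least four elements.*

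**Proof of Corollary.** By Theorem 2, it is enough to show that Theorem 3 applies to any intersecting groups $S,T$ that are not nested.

Suppose that an index owned by $S$ lies in another group $K\subseteq S\cup T$. Then $K\supsetneq S$. An index owned by $K$ lies in $S$ or in $T$, so $K\subseteq S$ or $K\subseteq T$. Both are impossible. The same argument applies to $T$. (**End of Proof**: Corollary).

## 5 Discussion

We add three remarks on the scope of these results.

First, the bound of Theorem 1 cannot be improved by more than a factor of two. In the model (1), Stein's superharmonic prior $|w_S|^{2-k}$, with $|S|=k\ge3$, is harmless and has $\delta=k-2$, by (3) and Lemma 1. The bound is also specific to Bayesian learning. For a normal mean in $R^3$, the minimax rule $(1-2/|y|^2)_+y$ has risk about $0.89$ at the origin. It saves more than two degrees of freedom, which no harmless Bayes machine can do in that dimension.

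Second, parts (a) and (b) of Theorem 2 hold for all standard priors, whereas part (c) constructs a suitable prior. This choice plays the role of the rotation invariance assumed in [1], and it uses the orthonormality of the inputs. We do not claim that independent priors on the weights are harmless in every tree with large groups.

Third, Theorem 3 shows what goes wrong without nesting. When two crossing gates are both switched off, a weight under both is suppressed twice, to the order $1/n$. The posterior then overlooks a signal of order $\sqrt{\log n/n}$ in that weight. Overlapping families that do not satisfy the hypothesis of Theorem 3 are not classified here.

## 6 Conclusion

The gain that a Bayesian singularity can give at no cost is strictly less than twice the excess of its codimension over two. For linear networks on trees, this law is the only obstruction: if every hidden unit lies above at least four inputs, one smooth prior realizes the gains of all subtrees and loses nowhere to leading order. When every gate has two weights of its own, a hierarchical arrangement is necessary even to keep the uniform rate $1/n$.
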